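# The trade-off between particles and ensemble members in nested hybrid filters for high-dimensional Gaussian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A nested hybrid filter estimates the static parameters of a dynamical system by attaching a state filter to each of $N$ weighted parameter particles. We ask how $N$, and the number $M$ of model simulations per particle and time step, must grow with the dimension $d$ of the system.

Our lower bound covers every filter in which each weight is computed, by any rule, from its own $M$ simulations. If $(M+\log N)\log N=o(d^2)$, there are linear Gaussian models with a binary parameter that the exact posterior identifies from one observation, while the filter does no better than a coin toss.

We then prove a matching upper bound for a bank of ensemble Kalman filters. It holds for all conditionally Gaussian models, with no stability or observability assumption. For a fixed horizon and a binary parameter, the worst-case error, averaged over the data, vanishes as $N\to\infty$ if $M/d\to\infty$ and $M\log N\ge Cd^2$. Both conditions are necessary, up to the value of $C$.

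Finally, we solve an example with $M=d$. When $N\to\infty$ subexponentially in $d$, a noise variance $\theta_*$ is estimated as $\theta_*/2+\theta_*^2/4$, although the limit of the filter for infinitely many particles is consistent.

## I. Introduction

Calibrating a large dynamical model from sequential data requires a likelihood for its parameters, and often this likelihood can only be estimated by running the model. Pérez-Vieites, Mariño and Míguez [1] proposed the *nested hybrid filter* (NHF) for this task. A first layer carries $N$ parameter particles. In a second layer, each particle runs a state filter that supplies its weight, for instance an ensemble Kalman filter (EnKF) with $M$ members. The experiments in [1] use $N=100$ and take $M$ equal to the state dimension.

Theorem 1 of [1] shows that the first layer converges at rate $N^{-1/2}$ to a biased version of the posterior. Neither the bias nor the constant in the rate is quantified. We determine how they depend on the dimension in Gaussian systems, and how much any other simulation-based second layer could gain.

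### A. State of the art

The relevant results fall into three groups.

- *Nested algorithms.* Particle filters serve as the second layer in [2, 3]. EnKF likelihoods are combined with sampling of the parameters in [4–7]. The ensemble MCMC method [6] and the nested EnKF [7] target a posterior that depends on $M$. We know of no bound on its bias that is explicit in the dimension and uniform over models.

- *Accuracy of one ensemble.* For linear Gaussian models, the EnKF [8, 9] and its log-likelihood [10] converge as $M\to\infty$, with model-dependent constants. Katzfuss, Stroud and Wikle [5] show that $M\propto d$ controls the variance of the log-likelihood in an example with independent components and a diagonal covariance estimate. The closest result to ours is that of Priddle et al. [11], who find that a Gaussian synthetic log-likelihood with a full sample covariance needs $M\propto d^2$ to keep its variance bounded. These results concern particular estimators. They do not say whether a large $N$, or a better estimator, can compensate for a small $M$.

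- *Weight collapse.* Importance sampling needs a sample size exponential in a relative entropy [12, 13]. This applies to weights that are given, whereas the designer of a second layer is free to choose them.

### B. Contribution

We show that the simulation budget that matters is $M\log N$, rather than $MN$.

Theorem 1 is a lower bound for every second layer that sees the dynamics only through its own $M$ simulations. It includes inflated, localized and debiased EnKFs, as well as bootstrap particle filters. For $M\ge d$, it says that all of them fail on some linear Gaussian model when $M\log N=o(d^2)$.

Theorem 2 shows that the plain EnKF attains this threshold, up to a constant, for a fixed horizon, conditionally Gaussian models and $M/d\to\infty$. It also bounds the bias of the limit $N\to\infty$ by $42(2n+1)d/M$ at time $n$. Theorem 3 shows that the order $d/M$ cannot be improved for any $N$. Theorem 4 computes the error in an example with $M$ proportional to $d$.

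Several tools are borrowed:

- Random alternatives are standard in minimax testing [14].
- Gaussian scale mixtures have been used to describe sampling error in the EnKF [15].
- The gap between $d$ and $d^2$ has an analogue in Gaussian sample amplification [16].
- We iterate Hölder's inequality as in Rényi differential privacy [17], truncate weights as in [13], and use the error decomposition of [18].

### C. Organization of the paper

Section II defines the models and Section III the filters. The general bounds are stated in Section IV and the example in Section V. Section VI concludes. The proofs are in the appendices.

### D. Notation

We write $(h,\nu)=\int h\,d\nu$ and $\|\nu\|=\sup_{|h|\le1}|(h,\nu)|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

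Let $\mathbf 1\in\mathbb R^M$ be the vector of ones and $\Pi=I-\mathbf 1\mathbf 1^\top/M$. The Gaussian law fitted to an ensemble $X$ with $M$ columns is
$$\mathcal G(X)=\mathcal N\big(X\mathbf 1/M,\;X\Pi X^\top/M\big).$$
This operation commutes with affine maps applied to the columns of $X$. A *noise matrix* has $M$ columns and i.i.d. standard normal entries.

## II. Dynamical model and problem statement

### A. State space models

The parameter $\theta$ has prior $\mu_0$ on a Borel set $D\subseteq\mathbb R^{d_\theta}$. The states $x_n\in\mathbb R^{d_x}$ and observations $y_n\in\mathbb R^{d_y}$ satisfy $x_0\sim\mathcal N(m_0,P_0)$ and
$$x_n=A_nx_{n-1}+b_n+Q_n^{1/2}\xi_n,\qquad y_n=H_nx_n+R_n^{1/2}\eta_n, \tag{1}$$
where the $\xi_n$ and $\eta_n$ are independent standard normal vectors. We set $d=\max(d_x,d_y)$.

Here $m_0$ and $P_0$ are measurable functions of $\theta$, and the other coefficients are measurable functions of $(\theta,y_{1:n-1})$. We only require $P_0,Q_n\succeq0$ and $R_n\succ0$. We call such a model *conditionally Gaussian*, and *linear* if the coefficients do not depend on the observations.

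### B. Problem statement

Let $\pi_n$ be the law of $(\theta,x_n)$ given $y_{1:n}$, and let $\mu_n$ be its $\theta$-marginal. The error of an approximation $\pi_n^N$ is
$$e_n=\sup_{|h|\le1}\mathbb E\big|(h,\pi_n^N)-(h,\pi_n)\big|.$$
The expectation is over the algorithm and over data drawn from the model. We write $e_n^\theta$ when $h$ depends on $\theta$ alone, so that $e_n^\theta\le e_n$.

Even with exact likelihoods, $N$ must be large enough to resolve the posterior. We measure this separate difficulty by
$$\mathcal I_n=\mathbb E\left[\frac{p(y_{1:n}\mid\theta)}{p(y_{1:n})}\right].$$
If $D$ is finite then $\mathcal I_n\le|D|$, because $\mu_0(\{\theta\})\,p(y_{1:n}\mid\theta)\le p(y_{1:n})$.

## III. Nested hybrid filtering

### A. A bank of ensemble Kalman filters

The following is Algorithm 3 of [1] for the model (1), without the block-diagonal approximation of [1, Appendix C]. Each particle uses its own independent noise matrices $\Xi_1,\Xi_2,\ldots$, and $M\ge2$.

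**Algorithm 1.** *NHF with EnKFs in the second layer.*

1. **Initialization.** For each of the $N$ particles, draw $\theta_0\sim\mu_0$ and set $X_0=m_0\mathbf 1^\top+P_0^{1/2}\Xi_1$.

2. **Recursive step.**

   (a) For each particle, draw $\bar\theta_n\sim\kappa_N(\cdot\mid\theta_{n-1})$, where $\kappa_N$ is a Markov kernel on $D$. Evaluate the coefficients at $\bar\theta_n$ and compute the forecast
   $$\hat X_n=A_nX_{n-1}+b_n\mathbf 1^\top+Q_n^{1/2}\Xi_{2n}.$$

   (b) With $\mathcal G(\hat X_n)=\mathcal N(\hat x_n,\hat P_n)$, set $S_n=H_n\hat P_nH_n^\top+R_n$ and $K_n=\hat P_nH_n^\top S_n^{-1}$. Compute the weight and the updated ensemble,
   $$\hat u_n=\mathcal N(y_n\mid H_n\hat x_n,S_n),\qquad \check X_n=\hat X_n+K_n\big(y_n\mathbf 1^\top-H_n\hat X_n-R_n^{1/2}\Xi_{2n+1}\big).$$

   (c) Draw $N$ pairs $(\theta_n^i,X_n^i)$ independently from the pairs $(\bar\theta_n,\check X_n)$, with probabilities proportional to the weights.

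**Output:** $\pi_n^N=\frac1N\sum_i\delta_{\theta_n^i}\otimes\mathcal G(X_n^i)$ and its $\theta$-marginal $\mu_n^N$.

### B. Simulation-based nested filters

The lower bound concerns a much larger class of filters, of which only the first time step has to be specified.

**Definition.** A nested filter is *simulation-based* if it has the following form at time 1.

- Particle $i$ requests at most $M$ draws from the transition law $p(x_1\mid x_0,\theta)$, at inputs of its choice. Every request uses fresh noise. These draws are its only access to the transition law.
- It returns a point $\theta^i\in D$ and a weight $w^i\in[0,\infty)$. These are arbitrary measurable functions of its own draws, of $y_1$, and of auxiliary randomness. The auxiliary randomness may be shared by all particles, and is independent of the data and of the simulator noise.
- The output $\mu_1^N$ is $\sum_iw^i\delta_{\theta^i}/\sum_iw^i$, or any unbiased resampling of this measure. Equal weights are used if all the $w^i$ vanish.

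The first layer may thus be random, quasi-random or a fixed grid. The class contains Algorithm 1, with or without inflation and covariance masks, and the nested particle filter of [2].

It excludes the extended Kalman filter, which reads $Q_1$ directly. It also excludes schemes that choose the simulator noise or share it between particles.

## IV. Convergence analysis

We begin with the lower bound. For $d_x=d_y=d$ and a covariance matrix $Q$, consider the linear model
$$\theta\sim\text{uniform on }\{0,1\},\qquad x_1\sim\begin{cases}\mathcal N(0,\tfrac12I),&\theta=0,\\ \mathcal N(0,Q),&\theta=1,\end{cases}\qquad y_1\sim\mathcal N(x_1,\tfrac12I). \tag{2}$$
The filter may know everything about this model except $Q$.

**Theorem 1.** *Let $d\to\infty$, and let $M\ge1$ and $N\ge2$ satisfy*
$$(M+\log N)\log N=o(d^2). \tag{3}$$
*For each $d$, fix any simulation-based nested filter. There are matrices $Q$, with $\frac3{10}I\preceq Q\preceq\frac56I$, such that in the model (2)*
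$$\mathbb E\,\mu_1(\{\theta\})\to1\qquad\text{and}\qquad\limsup\mathbb E\,\mu_1^N(\{\theta\})\le\tfrac12,$$
*where $\theta$ is the value that generated the data. In particular, $\liminf e_1^\theta\ge1$.*

**Proof:** See Appendix A. $\square$

The loss comes from the nested architecture. Suppose instead that all $NM$ simulations are pooled to fit one Gaussian law for each value of $\theta$. By Lemma 3(b) below, with $X$ empty, and Pinsker's inequality, these laws are accurate in total variation as soon as $NM/d^2\to\infty$. The resulting posterior is then accurate as well.

For the upper bound, we need a condition on the jittering kernel. It follows from assumption A.3 of [1], applied to the indicator of a point.

**A.1.** *There is $c_\kappa<\infty$ such that $\kappa_N(\{\theta\}\mid\theta)\ge1-c_\kappa/\sqrt N$ for all $\theta\in D$.*

We also need the limit of Algorithm 1 as $N\to\infty$. Run a single EnKF with $\theta$ held fixed, and define the probability measure $\bar\pi_n$ by
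$$(h,\bar\pi_n)\propto\int\mu_0(d\theta)\;\mathbb E_\Xi\Big[\big(h(\theta,\cdot),\mathcal G(\check X_n)\big)\prod_{k\le n}\hat u_k\Big].$$
Its $\theta$-marginal $\bar\mu_n$ is the kind of posterior targeted in [6, 7]. For $n=1$ it is the limit measure of [1, Theorem 1]. For $n>1$ the expectation must be taken outside the product, because resampling also acts on the ensembles.

**Theorem 2.** *For every conditionally Gaussian model, every $n\ge1$ and every $M\ge2$,*
$$\mathbb E\|\bar\pi_n-\pi_n\|\le42\,(2n+1)\,\frac dM. \tag{4}$$
*If A.1 holds, then for every $N$, Algorithm 1 satisfies*
$$e_n\le C\left[n^4\frac dM+\frac{n^2c_\kappa}{\sqrt N}+n\exp\Big(\frac{Cn^2d^2}{M}\Big)\Big(\frac{\mathcal I_n}N\Big)^{1/7}\right], \tag{5}$$
*where $C$ is an absolute constant.*

**Proof:** See Appendix B. $\square$

The model enters (5) only through $d$ and $\mathcal I_n$. The dynamics may be unstable, $Q_n$ may be singular, and the observation noise may be arbitrarily small. The dependence of the first term on $d/M$ is optimal.

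**Theorem 3.** *For all $d\ge1$, $M\ge2$, $N\ge1$ and every kernel $\kappa_N$ on $\{0,1\}$, there is a linear model with $D=\{0,1\}$ for which Algorithm 1 has $e_1^\theta\ge c\min(1,d/M)$.*

**Proof:** See Appendix C. $\square$

Together, these results locate the threshold up to a constant factor.

**Corollary.** *Fix $n$, assume A.1 with a fixed $c_\kappa$, and let $d,N\to\infty$. Let $\mathcal E$ be the supremum of $\max_{k\le n}e_k$ for Algorithm 1 over all conditionally Gaussian models of dimension $d$ with $D=\{0,1\}$.*

1. *If $M/d\to\infty$ and $M\log N\ge8Cn^2d^2$, with $C$ as in (5), then $\mathcal E\to0$.*
2. *If $\mathcal E\to0$, then $M/d\to\infty$ and $\liminf M\log N/d^2>0$.*

**Proof:** In case 1, we have $\mathcal I_k\le2$ and the exponential in (5) is at most $N^{1/8}$. In case 2, Theorem 3 gives $M/d\to\infty$. If $M\log N=o(d^2)$ along a subsequence, then $\log N=o(d)$ along it, so (3) holds and Theorem 1 applies. $\square$

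In particular, when $N$ is a fixed power of $d$, the required ensemble size has order $d^2/\log d$. By Theorem 1, no simulation-based second layer reduces this order.

## V. An isotropic Gaussian model

For Algorithm 1, the failure at $M\propto d$ already occurs in the simplest variance estimation problem. Let
$$x_1\sim\mathcal N(0,\theta I_d),\qquad y_1\sim\mathcal N(x_1,I_d), \tag{6}$$
where $\theta$ has a fixed positive prior density on a compact interval $D\subset(0,\infty)$. The data are generated with a fixed value $\theta_*\in D$. For $\gamma>0$, let $\theta_\gamma$ be the positive solution of
$$(1-\gamma)^2\theta^2+2(1+\gamma)\theta=\theta_*^2+2\theta_*. \tag{7}$$

**Theorem 4.** *Let $d,N\to\infty$ with $d/M\to\gamma\in(0,\infty)$ and $\log N=o(d)$. Assume A.1 with a fixed $c_\kappa$, and suppose that $\theta_\gamma\in D$. Then, weakly in probability,*
$$\mu_1\to\delta_{\theta_*},\qquad\bar\mu_1\to\delta_{\theta_*},\qquad\mu_1^N\to\delta_{\theta_\gamma}.$$

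**Proof:** See Appendix D. $\square$

For $M=d$, Eq. (7) gives $\theta_\gamma=\theta_*/2+\theta_*^2/4$. A true variance of $1$ is therefore estimated as $3/4$. The limit measure of [1, Theorem 1] concentrates at the correct value, but no subexponential number of particles approaches it.

## VI. Conclusions

For conditionally Gaussian models over a fixed horizon, a bank of EnKFs has two thresholds in the worst case. Its bias vanishes when $M\gg d$, while its sampling error is controlled only when $M\log N$ reaches order $d^2$. For $M\ge d$, the second threshold binds every simulation-based nested filter.

To beat it, a method must leave that class or restrict the model. It could share simulations between particles, read the model coefficients, or use a known correlation structure as in [5].

We have not optimized the powers of $n$ or the exponent $1/7$ in (5). The upper bound does not extend as it stands to dynamics that are nonlinear in the hidden state, such as the Lorenz 96 system used in [1].

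## Appendix A: Proof of Theorem 1

### 1. Outline of the proof

We choose $Q$ at random. The hypotheses $\theta=0$ and $\theta=1$ then differ, asymptotically, by a rank-one change of $Q$ of size $O(1/d)$ in the direction of $y_1$ (Lemma 2). This change has little effect on the law of the $M$ simulations of one particle. Lemma 1 shows that normalizing $N$ weights cannot amplify it.

### 2. Sensitivity of normalized weights

**Lemma 1.** *Let $\rho$ and $\rho'$ be equivalent probability measures. Suppose that $B=\{|\log(d\rho'/d\rho)|\le\beta\}$ has probability at least $1-\delta$ under both, where $\delta<1$. Let $z^1,\dots,z^N$ be independent, and let $\theta^i\in\{0,1\}$ and $w^i\ge0$ be functions of $z^i$, possibly different for each $i$. Let $\phi$ and $\phi'$ be the expectations of $\sum_iw^i\theta^i/\sum_iw^i$ when all the $z^i$ have law $\rho$ and $\rho'$, respectively. Then*
$$|\phi-\phi'|\le2\beta+2N\delta.$$

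**Proof:** We may assume $w^i>0$, by adding $\epsilon$ to every weight and letting $\epsilon\to0$. The identity $1/w=\int_0^\infty e^{-\lambda w}d\lambda$ and independence give, for $b\in\{0,1\}$,
$$\mathbb E\,\frac{\sum_iw^i1_{\{\theta^i=b\}}}{\sum_iw^i}=\sum_i\int_0^\infty\mathbb E\big[1_{\{\theta^i=b\}}w^ie^{-\lambda w^i}\big]\prod_{j\ne i}\mathbb E\big[e^{-\lambda w^j}\big]\,d\lambda. \tag{8}$$
Put
$$F_j(\lambda)=\mathbb E_\rho\big[1-e^{-\lambda w^j}\big],\qquad G_j=\big(1-\delta-e^\beta F_j\big)_+.$$
Under either law, $\mathbb E[e^{-\lambda w^j}]\ge G_j(\lambda)$. Hence, under either law, (8) is at least
$$m_b=e^{-\beta}\sum_i\int_0^\infty\mathbb E_\rho\big[1_B(z^i)\,1_{\{\theta^i=b\}}w^ie^{-\lambda w^i}\big]\prod_{j\ne i}G_j\,d\lambda.$$
It follows that $\phi$ and $\phi'$ both lie in $[m_1,1-m_0]$.

Removing the factors $1_B$ increases $m_0+m_1$ by at most $N\delta$, since $\int_0^\infty we^{-\lambda w}d\lambda=1$. The product $\prod_jG_j$ decreases from $(1-\delta)^N$ to $0$. Almost everywhere, its derivative in $\lambda$ has absolute value at most $e^\beta\sum_i\dot F_i\prod_{j\ne i}G_j$, where $\dot F_i=\mathbb E_\rho[w^ie^{-\lambda w^i}]$. Therefore
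$$m_0+m_1\ge e^{-2\beta}(1-\delta)^N-N\delta\ge1-2\beta-2N\delta.\qquad\square$$

### 3. A random model

Fix $\tau\ge1$ and put $\epsilon=\tau/d$. Let $\Omega$ be a standard Gaussian element of the space of symmetric $d\times d$ matrices with the Frobenius inner product. Define
$$Q(\Omega)=(I+\epsilon\Omega)^{-1}-\tfrac12I\quad\text{if }\|\epsilon\Omega\|\le\tfrac14,\qquad Q(\Omega)=\tfrac12I\quad\text{otherwise}.$$
This matrix satisfies the bounds in Theorem 1.

Write $y=y_1$ and $v=y/|y|$. Let $\mathbb E_b$ denote expectation over $(\Omega,y)$ given $\theta=b$. Under $\mathbb E_0$, the vector $y$ is standard normal and independent of $\Omega$. Put
$$L=\frac{p(y\mid\theta=1,\Omega)}{p(y\mid\theta=0)},\qquad\Omega'=\Omega-\frac\tau2vv^\top.$$

**Lemma 2.** *As $d\to\infty$ with $\tau$ fixed,*
$$\sup_{|f|\le1}\big|\mathbb E_1f(\Omega,y)-\mathbb E_0f(\Omega',y)\big|\to0\qquad\text{and}\qquad\mathbb E_0\sqrt L\to e^{-\tau^2/32}.$$

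**Proof:** We work under $\mathbb E_0$. We have $\|\Omega\|=O_P(\sqrt d)$, $\operatorname{tr}\Omega\sim\mathcal N(0,d)$ and $\|\Omega\|_F^2\sim\chi^2_{d(d+1)/2}$. Hence, in probability,
$$\tfrac12\log\det(I+\epsilon\Omega)=\tfrac\epsilon2\operatorname{tr}\Omega-\tfrac{\epsilon^2}4\|\Omega\|_F^2\big(1+O(\|\epsilon\Omega\|)\big)\to-\tau^2/8.$$
Since $\|vv^\top\|_F=1$, the variable $g=v^\top\Omega v$ is standard normal given $y$. With probability tending to one,
$$L=\det(I+\epsilon\Omega)^{1/2}\exp\big(-\epsilon|y|^2g/2\big),$$
and $\epsilon|y|^2\to\tau$. Thus $L-L_*\to0$ in probability, where $L_*=\exp(-\tau g/2-\tau^2/8)$.

Both $L$ and $L_*$ have mean one, and the law of $L_*$ does not depend on $d$. Hence
$$\mathbb E_0|L-L_*|=2\,\mathbb E_0(L_*-L)_+\to0.$$
Now $\mathbb E_1f=\mathbb E_0[Lf]$, while the Gaussian shift formula gives $\mathbb E_0f(\Omega',y)=\mathbb E_0[L_*f(\Omega,y)]$. This proves the first claim. The second follows from $\mathbb E_0\sqrt{L_*}=e^{-\tau^2/32}$. $\square$

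### 4. Completion of the proof

Let $\phi(\Omega,y)$ be the expectation of $\mu_1^N(\{1\})$ when the filter receives the observation $y$ and the simulator uses $Q(\Omega)$.

Draws requested at $\theta=0$ can be generated from auxiliary randomness. Given $y$ and this randomness, the output of particle $i$ is therefore a function of its own list of $M$ independent $\mathcal N(0,Q(\Omega))$ vectors. Let $\rho$ be the law of this list, and let $\rho'$ be the corresponding law for $\Omega'$.

Suppose that $\|\epsilon\Omega\|\le1/8$, which has probability tending to one, and that $d\ge4\tau^2$. Then $\|\epsilon\Omega'\|\le1/4$. The difference $Q(\Omega')-Q(\Omega)$ is positive semidefinite, has rank one, and has norm at most $(4/3)^2\epsilon\tau/2\le\epsilon\tau$. After whitening by $Q(\Omega)$, the two laws differ only in one coordinate. Its variance is $1$ under $\rho$ and $1+\zeta$ under $\rho'$, where $0\le\zeta\le4\tau^2/d$.

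If $T$ is the sum of the $M$ squares of this coordinate, then
$$\log\frac{d\rho'}{d\rho}=\frac{\zeta T}{2(1+\zeta)}-\frac M2\log(1+\zeta).$$
We have $T=V$ under $\rho$ and $T=(1+\zeta)V$ under $\rho'$, with $V\sim\chi_M^2$. In both cases,
$$\Big|\log\frac{d\rho'}{d\rho}\Big|\le\frac\zeta2|V-M|+\frac{M\zeta^2}2.$$
By [19, Lemma 1], $\mathbb P(|V-M|>2\sqrt{Mt}+2t)\le2e^{-t}$. Taking $t=\log N+\tau$, we can apply Lemma 1 with
$$\beta=\zeta\big(\sqrt{Mt}+t\big)+M\zeta^2/2,\qquad N\delta=2e^{-\tau}.$$
Condition (3) implies $\beta\to0$. Hence $|\phi(\Omega',y)-\phi(\Omega,y)|\le4e^{-\tau}+o(1)$, uniformly on the event considered. Lemma 2 now gives
$$\mathbb E_1\phi\le\mathbb E_0\phi+4e^{-\tau}+o(1).$$

In the model with $Q=Q(\Omega)$, define
$$s(\Omega)=\mathbb E\,\mu_1^N(\{\theta\}),\qquad r(\Omega)=1-\mathbb E\,\mu_1(\{\theta\}).$$
Averaging over $\Omega$,
$$\mathbb Es=\tfrac12\mathbb E_1\phi+\tfrac12\mathbb E_0(1-\phi)\le\tfrac12+2e^{-\tau}+o(1),$$
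$$\mathbb Er=\mathbb E_0\frac L{1+L}\le\tfrac12\mathbb E_0\sqrt L=\tfrac12e^{-\tau^2/32}+o(1).$$
So, for each $d$, some realization of $\Omega$ satisfies
$$s+e^{\tau^2/64}\,r\le\tfrac12+2e^{-\tau}+\tfrac12e^{-\tau^2/64}+o(1).$$
Letting $\tau$ tend to infinity sufficiently slowly with $d$ gives $r\to0$ and $\limsup s\le1/2$. Finally, the test function $h(\theta)=2\theta-1$ gives $e_1^\theta\ge2(1-r-s)$. $\square$

## Appendix B: Proof of Theorem 2

### 1. Outline of the proof

Each EnKF weight is a probability density in the new observation. Algorithm 1 is therefore a bootstrap particle filter for a surrogate model, in which the EnKF itself generates the data.

We pass from the true model to the surrogate by replacing one Gaussian noise variable at a time. Each replacement is controlled by a bound that does not involve the model coefficients (Lemmas 3 and 4). Lemma 5 then controls the first layer.

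### 2. Appending noise to an ensemble

Let $X$ be a fixed ensemble with at most $d$ rows, possibly none. Let $\Xi$ be a noise matrix with $l$ rows, where $1\le l\le d$. We compare
$$\hat\Gamma=\mathcal G\begin{pmatrix}X\\ \Xi\end{pmatrix}\qquad\text{and}\qquad\Gamma=\mathcal G(X)\otimes\mathcal N(0,I_l).$$
For $\alpha>1$, the Rényi divergence is $D_\alpha(\hat\Gamma\|\Gamma)=\frac1{\alpha-1}\log\int(d\hat\Gamma/d\Gamma)^\alpha d\Gamma$.

**Lemma 3.**

*(a) We have $\|\mathbb E_\Xi\hat\Gamma-\Gamma\|\le21\,d/M$.*

*(b) There is an absolute constant $C_0\ge1$ with the following property. Let $t>0$ and $\lambda=C_0\sqrt{(d+t)/M}$, and suppose that $\alpha\lambda\le1/2$. Then $D_\alpha(\hat\Gamma\|\Gamma)\le2\alpha d\lambda^2$ with probability at least $1-4e^{-t}$.*

**Proof:** Let $r\le d$ be the rank of $X\Pi$. Choose an orthonormal basis $[U\ V]$ of $\mathbf 1^\perp$ such that the $r$ columns of $U$ span the row space of $X\Pi$. For independent standard normal vectors $z$ and $z'$, put
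$$v=\mathbf 1/M+(Uz+Vz')/\sqrt M.$$
Given $\Xi$, the pair $(Xv,\Xi v)$ has law $\hat\Gamma$. Moreover, $Xv$ is an affine function of $z$ alone, because $XV=0$. Both divergences contract under measurable maps, so it suffices to compare the law of $(z,\Xi v)$ with $\mathcal N(0,I_{r+l})$.

(a) Average over $\Xi$. Given $(z,z')$, the vector $\Xi v$ has the density $\varphi_s$ of $\mathcal N(0,sI_l)$, where
$$s=|v|^2=\frac{1+|z|^2+|z'|^2}M\sim\frac{1+\chi^2_{M-1}}M. \tag{9}$$
We have $\mathbb E[s-1\mid z]=(|z|^2-r)/M$ and $\mathbb E(s-1)^2\le2/M$. Let dots denote derivatives in $s$. At $s=1$,
$$\frac{\dot\varphi_1}{\varphi_1}=\frac{|\xi|^2-l}2,\qquad\frac{\ddot\varphi_1}{\varphi_1}=\frac{(|\xi|^2-l)^2}4-|\xi|^2+\frac l2.$$
Thus $\|\dot\varphi_1\|_{L^1}\le\sqrt{l/2}$ and, by scaling, $\|\ddot\varphi_s\|_{L^1}\le2l/s^2$. It follows that
$$\|\varphi_s-\varphi_1-(s-1)\dot\varphi_1\|_{L^1}\le10\,l\,(s-1)^2.$$
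For $|s-1|\le1/2$ this is Taylor's formula. Otherwise, it follows from the trivial bound $2+|s-1|\sqrt{l/2}$. Consequently,
$$\mathbb E\big\|\mathbb E[\varphi_s\mid z]-\varphi_1\big\|_{L^1}\le\frac{\sqrt{2r}}M\sqrt{\frac l2}+\frac{20\,l}M\le\frac{21\,d}M.$$

(b) Given $\Xi$, the pair $(z,\Xi v)$ is Gaussian with mean $(0,m)$ and covariance $I+\Delta$, where
$$m=\frac{\Xi\mathbf 1}M,\qquad\Delta=\begin{pmatrix}0&U^\top\Xi^\top/\sqrt M\\ \Xi U/\sqrt M&\ \Xi\Xi^\top/M-I-mm^\top\end{pmatrix}.$$
For a standard Gaussian $j\times k$ matrix, the largest singular value exceeds $\sqrt k+\sqrt j+\sqrt{2t}$ with probability at most $e^{-t}$. When $j\le k$, the smallest falls below $\sqrt k-\sqrt j-\sqrt{2t}$ with probability at most $e^{-t}$ [20, Theorem II.13].

Apply the first bound to $\Xi U$, $\Xi\mathbf 1/\sqrt M$ and $\Xi$, and the second to $\Xi$. Since $d+t\le M$, we obtain
$$\max(|m|,\|\Delta\|)\le\lambda \tag{10}$$
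with probability at least $1-4e^{-t}$, for a suitable $C_0$.

Let $\delta_i$ be the eigenvalues of $\Delta$, of which there are at most $2d$. On the event (10), the divergence between the two Gaussian laws equals
$$\frac\alpha2\binom0m^{\!\top}\big(I-(\alpha-1)\Delta\big)^{-1}\binom0m-\sum_i\left[\frac{\log(1-(\alpha-1)\delta_i)}{2(\alpha-1)}+\frac{\log(1+\delta_i)}2\right].$$
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, this is at most $\alpha|m|^2+\frac\alpha2\sum_i\delta_i^2\le2\alpha d\lambda^2$. $\square$

### 3. From the true model to the surrogate

Put $J=2n+1$ and $y=y_{1:n}$. We define two laws for $(\theta,\Xi_{1:J},y,x_n)$.

- Under $\mathsf P$, the variables $(\theta,y,x_n)$ follow (1), and the noise matrices are independent of them.
- Under $\bar{\mathsf P}$, we draw $\theta$ and $\Xi_{1:J}$ and run one EnKF with $\theta$ fixed. Each $y_k$ is drawn from the density $\hat u_k$, and at the end we draw $x_n\sim\mathcal G(\check X_n)$.

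The conditional law of $(\theta,x_n)$ given $y$ is $\pi_n$ under $\mathsf P$ and $\bar\pi_n$ under $\bar{\mathsf P}$. Define
$$L_k=\frac{\prod_{j\le k}\hat u_j}{p(y_{1:k})},\qquad L_0=1,$$
where $p$ always denotes a density under the true model.

**Lemma 4.** *The marginal laws of $(\theta,y,x_n)$ under $\mathsf P$ and $\bar{\mathsf P}$ are at distance at most $21Jd/M$. Moreover, for every $T>0$,*
$$\bar{\mathsf P}(L_n>T)\le C\Big[n^3\frac dM+e^{Cn^2d^2/M}\Big(\frac{\mathcal I_n}T\Big)^{1/4}\Big]. \tag{11}$$

**Proof:** *The intermediate laws.* Call *stage $j$* the step of the EnKF that uses $\Xi_j$. Define $\mathsf P_j$ as follows. Follow the surrogate up to the end of stage $j$, draw the current state from the Gaussian law fitted to the current ensemble, and continue with the true model. For $j=2k$, the continuation starts by generating $y_k$ from this state. Unused noise matrices are drawn independently. Then $\mathsf P_J=\bar{\mathsf P}$, and we put $\mathsf P_0=\mathsf P$.

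Let the *past* at stage $j$ consist of $\theta$, $\Xi_{1:j-1}$ and the observations drawn before that stage. We claim two things.

- The past and $\Xi_j$ have the same joint law under $\mathsf P_{j-1}$ and $\mathsf P_j$.
- Given these variables, the laws of $(y,x_n)$ are obtained by applying one Markov kernel to $\Gamma$ and to $\hat\Gamma$, respectively. Here $X$ is the ensemble entering stage $j$ and $\Xi=\Xi_j$. The kernel depends only on the past.

In each case, the kernel is an affine map followed by the true model.

- For $j=1$, the ensemble $X$ is empty and the map is $\xi\mapsto m_0+P_0^{1/2}\xi$.
- For $j=2k$, the map is $(x,\xi)\mapsto A_kx+b_k+Q_k^{1/2}\xi$.
- For $j=2k+1\ge3$, the map is $(x,\xi)\mapsto x+K_k(y_k-H_kx-R_k^{1/2}\xi)$.

The image of $\hat\Gamma$ is the Gaussian law fitted to the new ensemble, because $\mathcal G$ commutes with affine maps. In the first two cases, the image of $\Gamma$ is one step of the true model.

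In the third case, note that under $\mathsf P_{2k}$ the observation $y_k$ has density $\hat u_k$. Given $y_k$, the state has law
$$\mathcal N\big(\hat x_k+K_k(y_k-H_k\hat x_k),\ (I-K_kH_k)\hat P_k\big),$$
which is the image of $\Gamma$. This proves the claims.

Integrating out $\Xi_j$, applying Lemma 3(a) and summing over $j$ proves the first assertion.

*The tail bound.* Take $\alpha=2J$ and $t=M/(8C_0^2\alpha^2d)$. We may assume $d/M\le1/(8C_0^2\alpha^2)$, since otherwise (11) is trivial. Then
$$\lambda^2=\frac{C_0^2d}M+\frac1{8\alpha^2d}\le\frac1{4\alpha^2}.$$
The bound $\mathsf d=2\alpha d\lambda^2$ of Lemma 3(b) satisfies $J\mathsf d=C_0^2\alpha^2d^2/M+1/8$.

The EnKF ensembles are functions of $(\theta,\Xi_{1:J},y)$. Let $\mathcal U$ be the set on which (10) holds at every stage. Under $\bar{\mathsf P}$, each $\Xi_j$ is independent of the past, so
$$\bar{\mathsf P}(\mathcal U^c)\le4Je^{-t}\le4J/t\le Cn^3d/M.$$

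Where (10) holds, Hölder's inequality gives $(f,\hat\Gamma)\le e^{\mathsf d}(f,\Gamma)^{1-1/\alpha}$ for $0\le f\le1$. Let $\mathcal S=\mathcal U\cap\{L_n>T\}$. Condition on the past and $\Xi_j$, and take $f$ to be the conditional probability of $\mathcal S$ given the draw $(x,\xi)$. This function vanishes if (10) fails at stage $j$. Averaging with Jensen's inequality gives
$$\mathsf P_j(\mathcal S)\le e^{\mathsf d}\,\mathsf P_{j-1}(\mathcal S)^{1-1/\alpha}.$$
Since $(1-1/\alpha)^J\ge1/2$, iteration yields $\bar{\mathsf P}(\mathcal S)\le e^{J\mathsf d}\,\mathsf P(\mathcal S)^{1/2}$.

Finally, $\int\prod_k\hat u_k\,dy=1$ for every $(\theta,\Xi_{1:J})$. The Markov and Cauchy–Schwarz inequalities give
$$\mathsf P(L_n>T)\le T^{-1/2}\,\mathbb E_{\theta,\Xi}\int\frac{p(y\mid\theta)}{p(y)^{1/2}}\Big(\prod_k\hat u_k\Big)^{1/2}dy\le(\mathcal I_n/T)^{1/2}.$$
These bounds prove (11). $\square$

For any two joint laws of $y$ and another variable, the expected distance between the conditional laws given $y$ is at most twice the distance between the joint laws. Thus Lemma 4 proves (4).

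### 4. The first layer

Let $\bar{\mathsf P}^\kappa$ be the surrogate in which the parameter is jittered by $\kappa_N$ before each forecast. Write $\bar p^\kappa$ for its density of $y$, and $\bar\pi_n^\kappa$ for its posterior of the current parameter and state. We regard $\bar{\mathsf P}$ as the version with a constant parameter path.

The two surrogates differ only in the law of that path. By A.1,
$$\|\bar{\mathsf P}^\kappa-\bar{\mathsf P}\|\le2nc_\kappa/\sqrt N. \tag{12}$$

**Lemma 5.** *For $|h|\le1$ and $a,T\ge1$,*
$$\int\bar p^\kappa(y)\,\mathbb E\big|(h,\pi_n^N)-(h,\bar\pi_n^\kappa)\big|\,dy\le2(n+1)\Big[\sqrt{\frac{aT}N}+\frac2a+2\bar{\mathsf P}^\kappa(L_n>T)\Big],$$
*where the expectation is over the algorithm with $y$ fixed.*

**Proof:** Let $\omega_k$ consist of the parameter values and noise matrices used by a particle and its ancestors through time $k$. Put $\omega_{n+1}=\omega_n$. Let $\mathbb E_\omega$ denote expectation over one such path without resampling. Its law does not depend on $y$.

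For $k\le n$, let $\eta_k$ be the empirical law of the $N$ paths just before the $k$-th resampling. Let $\eta_{n+1}$ be their empirical law after the last one. Given the earlier generations, the paths in $\eta_k$ are i.i.d. with some law $\Phi_k$.

Put $Z_k=\prod_{j<k}(\hat u_j,\eta_j)$. Successive conditioning gives the standard identity [18]
$$\mathbb E\big[Z_k(\psi,\Phi_k)\big]=\mathbb E_\omega\Big[\psi\prod_{j<k}\hat u_j\Big]. \tag{13}$$

For a function $f(\omega_n,y)$ with $|f|\le1$, let
$$F_k=\mathbb E_\omega\Big[f\prod_{j=k}^n\hat u_j\ \Big|\ \omega_k\Big].$$
Since $Z_{k+1}(F_{k+1},\Phi_{k+1})=Z_k(F_k,\eta_k)$, we have the telescoping sum
$$\mathcal R(f):=Z_{n+1}(f,\eta_{n+1})-\mathbb E_\omega\Big[f\prod_{j\le n}\hat u_j\Big]=\sum_{k=1}^{n+1}Z_k\,(F_k,\eta_k-\Phi_k).$$

Split $F_k=F_k'+F_k''$ by inserting, inside the conditional expectation, the indicators of $\mathcal A_k=\{L_n\le aTL_{k-1}\}$ and of its complement. Then $|F_k'|\le aTq_k$, where $q_k=p(y_{k:n}\mid y_{1:k-1})$ and $q_{n+1}=1$.

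The conditional variance of $(F_k',\eta_k)$ is at most $aTq_k(|F_k'|,\Phi_k)/N$. The Cauchy–Schwarz inequality and (13) therefore give
$$\int\mathbb E\big[Z_k|(F_k',\eta_k-\Phi_k)|\big]dy\le\sqrt{\frac{aT}N}\Big(\int\bar p^\kappa(y_{1:k-1})\,q_k\,dy\Big)^{1/2}\Big(\int\bar p^\kappa(y)\,dy\Big)^{1/2}=\sqrt{\frac{aT}N}.$$
By (13) again, the corresponding integral for $F_k''$ is at most $2\bar{\mathsf P}^\kappa(\mathcal A_k^c)$.

On the set $\{L_{k-1}<1/a\}$ we have $\prod_{j<k}\hat u_j<p(y_{1:k-1})/a$, so this set has $\bar{\mathsf P}^\kappa$-probability at most $1/a$. Hence
$$\bar{\mathsf P}^\kappa(\mathcal A_k^c)\le1/a+\bar{\mathsf P}^\kappa(L_n>T).$$
Summing over $k$ bounds $\int\mathbb E|\mathcal R(f)|\,dy$ by half the right-hand side of the lemma.

To finish, take $f=(h(\bar\theta_n,\cdot),\mathcal G(\check X_n))$, so that $(f,\eta_{n+1})=(h,\pi_n^N)$. Then
$$\bar p^\kappa(y)\,\big|(h,\pi_n^N)-(h,\bar\pi_n^\kappa)\big|\le|\mathcal R(f)|+|\mathcal R(1)|.\qquad\square$$

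With $a=T=N^{1/4}$, Lemma 5 and (12) confirm that $\bar\pi_n$ is the limit of Algorithm 1 as $N\to\infty$.

### 5. Completion of the proof

We may assume $N\ge\mathcal I_n$, since otherwise (5) is trivial. By Lemma 4 and (12), the laws of the current parameter, state and data under $\mathsf P$ and $\bar{\mathsf P}^\kappa$ are at distance at most
$$\varepsilon=21Jd/M+2nc_\kappa/\sqrt N.$$
Replacing $\bar p^\kappa$ by $p$ on the left-hand side of Lemma 5 costs at most $2\varepsilon$. Replacing $\bar\pi_n^\kappa$ by $\pi_n$ costs at most another $2\varepsilon$.

Choose $a=(N/\mathcal I_n)^{1/7}$ and $T=\mathcal I_na^4$. Both are at least one, because $\mathcal I_n\ge1$ by Jensen's inequality. Also
$$\sqrt{aT/N}=(\mathcal I_n/T)^{1/4}=1/a.$$
Substituting (11) and (12) into Lemma 5 gives (5). $\square$

## Appendix C: Proof of Theorem 3

Take the uniform prior, $A_1=0$, $b_1=0$ and $H_1=I_d$. After relabelling the two parameter values, we may assume that a jittered particle equals $1$ with probability at most $1/2$. Set
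$$(Q_1,R_1)=(0,2I)\ \text{ for }\theta=0,\qquad(Q_1,R_1)=(I,I)\ \text{ for }\theta=1.$$
Both likelihoods equal $u(y)=\mathcal N(y\mid0,2I)$, so $\mu_1$ is uniform.

A particle at $0$ receives the exact weight $u$. By (9), a particle at $1$ receives a weight with mean
$$\bar u(y)=\mathbb E\,\mathcal N\big(y\mid0,(1+s)I\big).$$

With probability at least $1/2$, at most half of the particles equal $1$. Given such a configuration and $y$, Jensen's inequality bounds the expectation of $\mu_1^N(\{1\})$ by $\bar u/(\bar u+u)$. The test function $h(\theta)=2\theta-1$ then gives
$$e_1^\theta\ge\frac12\int u\,\frac{(u-\bar u)_+}{u+\bar u}\,dy\ge\frac18\|u-\bar u\|_{L^1}.$$

It remains to bound this distance from below. Let $\sigma=(1+s)/2$, and let $V\sim\chi^2_d$ be independent of $\sigma$. The variable $|y|^2/2$ is distributed as $V$ under $u$ and as $\sigma V$ under $\bar u$. For every real $t$,
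$$\|u-\bar u\|_{L^1}\ge|\mathbb EV^{\mathrm it}|\,\big(1-|\mathbb E\sigma^{\mathrm it}|\big).$$
The variance of $\log V$ is $\sum_{k\ge0}(d/2+k)^{-2}\le6/d$. The first factor is therefore at least $1/2$ when $t^2\le d/6$.

For the second factor, let $s'$ be an independent copy of $s$, and put $Y=\log(1+s)-\log(1+s')$. Then
$$1-|\mathbb E\sigma^{\mathrm it}|\ge\tfrac12\mathbb E[1-\cos(tY)]\ge\frac{t^2}4\mathbb EY^2-\frac{t^4}{48}\mathbb EY^4.$$
We have $|s-s'|/(1+s+s')\le|Y|\le|s-s'|$. The moments of $\chi^2_{M-1}$ give $\mathbb EY^4\le C/M^2$ and, by the Cauchy–Schwarz inequality,
$$\frac2M\le\mathbb E(s-s')^2\le(\mathbb EY^2)^{1/2}\big(\mathbb E[(s-s')^2(1+s+s')^2]\big)^{1/2}\le\Big(\frac CM\,\mathbb EY^2\Big)^{1/2}.$$
Thus $\mathbb EY^2\ge c/M$. Taking $t^2$ to be a sufficiently small constant multiple of $\min(d,M)$ completes the proof. $\square$

## Appendix D: Proof of Theorem 4

In this appendix, constants may depend on $D$, $\gamma$ and the tolerances. Write $y=y_1$, and note that $|y|^2/d\to1+\theta_*$ in probability.

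### 1. The exact posterior and the limit measure

Uniformly in $v\ge1$,
$$\tfrac2d\log\mathcal N(y\mid0,vI)+\log2\pi\to\psi(v):=-\log v-(1+\theta_*)/v.$$
The function $\psi$ has its unique maximum at $v=1+\theta_*$. This gives $\mu_1\to\delta_{\theta_*}$.

By (9), the mean weight at $\theta$ is $\bar u(\theta)=\mathbb E\,\mathcal N(y\mid0,(1+\theta s)I)$. For each $\delta>0$, we have $\mathbb P(|s-1|>\delta)\le2e^{-cd}$.

Fix $\epsilon>0$. It follows that there is $c'>0$ for which $\frac2d\log\bar u(\theta)+\log2\pi$ is at most $\max\psi-2c'+o(1)$ whenever $|\theta-\theta_*|\ge\epsilon$. On a small neighbourhood of $\theta_*$, it is at least $\max\psi-c'-o(1)$. Hence $\bar\mu_1\to\delta_{\theta_*}$.

### 2. The weights

Condition on $y$, with $|y|^2\le Cd$. The weight of a particle at $\theta$ is
$$\hat u=\mathcal N\big(y\mid\sqrt\theta\,m,\ I+\theta\Sigma\big),\qquad m=\Xi\mathbf 1/M,\qquad\Sigma=\Xi\Pi\Xi^\top/M.$$
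Except with probability $e^{-cd}$, we have $|m|^2\le\epsilon^2d$. Omitting $m$ then changes $d^{-1}\log\hat u$ by $O(\epsilon)$.

The functions $B\mapsto\log\det(I+BB^\top)$ and $B\mapsto y^\top(I+BB^\top)^{-1}y$ have gradients of Frobenius norm at most $\sqrt d$ and $|y|^2$, respectively. With $B=\sqrt{\theta/M}\,\Xi\Pi$, it follows that
$$d^{-1}\log\det(I+\theta\Sigma)\qquad\text{and}\qquad d^{-1}y^\top(I+\theta\Sigma)^{-1}y$$
are $O(d^{-1/2})$-Lipschitz functions of $\Xi$. By Gaussian concentration [20], each deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cd}$.

By rotational invariance, the mean of the second function is $(|y|^2/d)\,\mathbb E[d^{-1}\operatorname{tr}(I+\theta\Sigma)^{-1}]$. The mean spectral distribution of $\Sigma$ converges to the Marchenko–Pastur law $\nu_\gamma$ [21, Chapter 3], and its first moment is at most one. Both means therefore converge, uniformly in $\theta\in D$.

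Since $\log N=o(d)$, a union bound over the particles gives, in probability,
$$\max_{i\le N}\Big|\tfrac2d\log\hat u^i+\log2\pi-\ell(\bar\theta_1^i)\Big|\to0, \tag{14}$$
where
$$\ell(\theta)=-\int\Big[\log(1+\theta\lambda)+\frac{1+\theta_*}{1+\theta\lambda}\Big]\nu_\gamma(d\lambda).$$

### 3. The maximizer

Let $t(\theta)=\int\frac{\theta\lambda}{1+\theta\lambda}\,\nu_\gamma(d\lambda)$. The quadratic equation for the Stieltjes transform of $\nu_\gamma$, evaluated at $-1/\theta$, reads
$$t=\theta(1-t)(1-\gamma t).$$
Differentiating gives $t'=t/(\theta\Lambda)$, where $\Lambda=1+(1+\gamma)\theta-2\gamma\theta t$. We have $\Lambda>0$ because $t$ and $t'$ are positive. The same quadratic equation gives
$$\Lambda^2=1+2(1+\gamma)\theta+(1-\gamma)^2\theta^2,$$
so $\Lambda$ is strictly increasing. Now
$$\ell'(\theta)=-\frac t\theta+(1+\theta_*)\,t'=\frac t\theta\Big(\frac{1+\theta_*}{\Lambda}-1\Big).$$
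Hence $\ell$ has a unique maximum, attained where $\Lambda=1+\theta_*$. This is Eq. (7).

By A.1 and the positivity of the prior density, any fixed neighbourhood of $\theta_\gamma$ contains a jittered particle with probability tending to one. By (14), the normalized weight outside any fixed neighbourhood of $\theta_\gamma$ is then at most $Ne^{-cd}\to0$, with probability tending to one. Resampling preserves this mass in expectation, so $\mu_1^N\to\delta_{\theta_\gamma}$. $\square$
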